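# Extremal fluctuations of the shifted index number in unitary ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of eigenvalues of a large Gaussian unitary matrix to the left of a bulk point has variance $(\log N)/(2\pi^2)$ to leading order. We find by how much other unitary ensembles ($\beta=2$) can exceed this value. For eigenvalues restricted to $[-b,-a]\cup[a,b]$, with arbitrary weight and matrix size, we obtain: (i) all possible laws of the number of negative eigenvalues, up to an additive constant, in terms of a Nevanlinna–Pick condition; (ii) the largest possible variance, which is within $1/2$ of $\kappa\log(b/a)/(2\pi^2)$, where $\kappa=\max_k \pi E(k)/(2K'(k))\approx1.148$ is given by complete elliptic integrals. For $N$-dependent perturbations of the Gaussian potential that are bounded in a Hölder norm of exponent $0<\alpha<1$, we then show that the largest variance at a fixed bulk point is $\kappa\log N/(2\pi^2\alpha)+O(\log\log N)$. This value is reached by perturbations that leave the Gaussian rate function unchanged.

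## 1. Introduction

Eigenvalue repulsion makes the number $\mathcal N_x$ of eigenvalues to the left of $x$, the shifted index number (SIN), fluctuate very little. Extending the work of Majumdar, Nadal, Scardicchio and Vivo on $x=0$ [2], Pérez Castillo [1] computed its rate function $\Psi(c,x)$ in the Gaussian ensemble. Expanding $\Psi$ at its minimum, he recovered the bulk variance

$$\Delta_1=\frac{\log N}{\beta\pi^2}+O(1),\tag{1}$$

in agreement with Gustavsson [3]. Among the directions proposed in [1] are general potentials, and the effect on the variance of restricting the eigenvalues to a subset of the line.

The constant in (1) is robust under smooth changes of the model. It governs the central limit theorem for analytic one-cut regular potentials at every $\beta$ [4]; see also [5] for uniform variance bounds in the classical ensembles. For regular analytic potentials with several cuts, the occupation numbers are asymptotically discrete Gaussian [6]. For arbitrary weights and $\beta=2$, Breuer and Duits [7] proved concentration inequalities and bounded the variance of Lipschitz statistics. The SIN is known to be distributed as a sum of independent Bernoulli variables for $\beta=2$ [8] and, for continuous positive weights on an interval, for every $\beta$ [9]. These results do not say which Bernoulli sums occur, or how large the constant in (1) can be made.

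We answer both questions for $\beta=2$. On two intervals, the Bernoulli parameters that occur are exactly those at which a bounded analytic function of prescribed size can alternate between $1$ and $-1$. Maximising the variance then becomes a Coulomb fluid problem for these parameters, which we solve exactly. The Gaussian constant is not the largest one. It can be multiplied by

$$\kappa=\max_{0<k<1}\frac{\pi E(k)}{2K'(k)}\approx1.148,\tag{2}$$

and by no more. The same optimal factor applies to (1) on the whole line, provided that a bounded mean number of eigenvalues lies within $1/N$ of $x$ or outside a fixed interval.

Some of our tools come from other subjects. Beckermann and Townsend [10] bound the singular values of Cauchy matrices by Zolotarev numbers. Applied to the matrix of Sect. 3.1, their bounds give necessary conditions on the Bernoulli parameters, enough for a variance of order $1+\log(b/a)$. What we add is the exact condition and the sharp constant. The exchange of roles between two matrices in Sect. 3.2 is familiar from Ruijsenaars' duality [11] and from inverse problems for Hankel operators [12], and the diagonal scaling there is an instance of Bauer's [13]. The extremal points of Sect. 4.3 are those of Zolotarev [14].

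Sect. 2 fixes the notation. In Sect. 3 we classify the laws of the SIN, and in Sect. 4 we find the largest variance. Sect. 5 treats potentials on the whole line, with two technical lemmas left to the appendices. Sect. 6 lists what remains open.

## 2. Model definitions

Let $\mu$ be a positive measure on $\mathbb R$ with finite moments and at least $N$ points in its support. The unitary ensemble of size $N$ with weight $\mu$ is the law

$$P(d\boldsymbol\lambda)\propto\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_{i=1}^N\mu(d\lambda_i),$$

and $\mathcal N_x=\#\{i:\lambda_i<x\}$. The weight may depend on $N$. The Gaussian case is $\mu(d\lambda)=e^{-N\lambda^2}d\lambda$, with limiting density $\rho_{\rm sc}(\lambda)=\sqrt{2-\lambda^2}/\pi$.

Give the real polynomials of degree less than $N$ the inner product of $L^2(\mu)$. A Borel set $D$ defines a symmetric operator $A_D$ by $\langle q,A_Dq\rangle=\int_Dq^2d\mu$. By Andréief's identity, the number of eigenvalues in $D$ has generating function $\det(1+(z-1)A_D)$, so its mean is $\operatorname{tr}A_D$.

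Take $D=(-\infty,x)$, and let $p_1\ge\dots\ge p_n$ be the eigenvalues of $A_D$ in $(0,1)$. Then $\mathcal N_x$ is distributed as a constant plus a sum of independent Bernoulli variables with parameters $p_j$. We call $t_j=1-2p_j$ the *biases* of $\mathcal N_x$. They determine its law up to an additive constant, and are determined by it. In particular,

$$\operatorname{Var}\mathcal N_x=\sum_{j=1}^nf(t_j),\qquad f(t)=\frac{1-t^2}{4}.\tag{3}$$

The function $\sigma(t)=\sqrt{(1+t)/(1-t)}$ maps

$$\Omega=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big)$$

conformally onto the right half-plane. We put $\sigma_j=\sigma(t_j)$, so that $p_j=1/(1+\sigma_j^2)$.

For $0<a<b$ we write

$$I_{a,b}=[-b,-a]\cup[a,b],\qquad L=\log(b/a).$$

The symmetry of this set is no restriction. Any two disjoint compact intervals are carried to some $I_{a,b}$ by a Möbius map $\phi$. The identity $(\phi(s)-\phi(t))^2=\phi'(s)\phi'(t)(s-t)^2$ shows that $\phi$ carries unitary ensembles to unitary ensembles.

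Finally, $K=K(k)$ and $E=E(k)$ are the complete elliptic integrals of modulus $k$, and $K'=K(\sqrt{1-k^2})$.

## 3. The possible laws of the shifted index number

**Theorem 1.** *Let $n\ge1$ and $-1<t_1\le\dots\le t_n<1$. The following are equivalent.*

*(a) The $t_j$ are the biases of $\mathcal N_0$ in a unitary ensemble, of some size, with weight supported in $I_{a,b}$.*

*(b) The $t_j$ are distinct, and there is an analytic function $F$ on $\Omega$ with*

$$F(t_j)=(-1)^j\quad(1\le j\le n),\qquad \sup_\Omega|F|\le\sqrt{b/a}.$$

*When they hold, one can take $N=n$ and a weight with $2n$ atoms.*

We use Pick's theorem [15, Ch. I] in the following form. For distinct $\sigma_j>0$ and real $F_j$, there is an analytic function on the right half-plane, bounded by $\Lambda$ and equal to $F_j$ at $\sigma_j$, if and only if the matrix $[(\Lambda^2-F_iF_j)/(\sigma_i+\sigma_j)]$ is positive semidefinite. Hence (b) is equivalent to

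$$\left[\frac{b/a-(-1)^{i+j}}{\sigma_i+\sigma_j}\right]_{i,j=1}^n\ \ge0.\tag{4}$$

Distinctness is contained in (4), since $\sigma_j=\sigma_{j+1}$ would give a negative $2\times2$ principal minor. Below, $\Sigma=\operatorname{diag}(\sigma_j)$ and $J=\operatorname{diag}((-1)^j)$.

### 3.1. From an ensemble to an interpolating function

Assume (a). Suppose first that each interval contains at least $N$ points of the support, so that $n=N$. The biases depend only on the moments of $\mu$ on each interval up to order $2N-2$. By Gauss quadrature we may therefore assume that

$$\mu=\sum_{i=1}^N\omega_i\delta_{y_i}+\sum_{j=1}^N\omega'_j\delta_{-y'_j},\qquad y_i,y_j'\in[a,b].$$

With $Q(\lambda)=\prod_j(\lambda+y_j')$, Lagrange interpolation gives, for $\deg q<N$,

$$q(y_i)=Q(y_i)\sum_j\frac{q(-y'_j)}{Q'(-y'_j)\,(y_i+y_j')}.\tag{5}$$

Thus the vector $c=(\sqrt{\omega_j'}\,q(-y_j'))_j$ is sent to $(\sqrt{\omega_i}\,q(y_i))_i$ by a matrix of the form $T_{ij}=u_iv_j/(y_i+y'_j)$. The integrals of $q^2$ over the left and right intervals are $|c|^2$ and $|Tc|^2$. Therefore the $p_j$ are the eigenvalues of $(1+T^{\mathsf T}T)^{-1}$, and the $\sigma_j$ are the singular values of $T$.

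We have $YT+TY'=uv^{\mathsf T}$, with $Y=\operatorname{diag}(y_i)$ and $Y'=\operatorname{diag}(y'_j)$. In the singular bases of $T$ this reads

$$\tilde Y\Sigma+\Sigma\tilde Y'=\tilde u\tilde v^{\mathsf T},$$

where $\tilde Y$ and $\tilde Y'$ are symmetric with spectra in $[a,b]$. Add this equation to its transpose. The matrix $Z=(\tilde Y+\tilde Y')/2$ satisfies $a\le Z\le b$ and

$$Z_{ij}=\frac{\xi_i\xi_j-\zeta_i\zeta_j}{\sigma_i+\sigma_j},\qquad \xi=\frac{\tilde u+\tilde v}2,\quad\zeta=\frac{\tilde u-\tilde v}2 .$$

Since $Z_{jj}>0$, we have $|\zeta_j|<|\xi_j|$. The matrix with entries

$$\frac1{\xi_i\xi_j-\zeta_i\zeta_j}=\sum_{m\ge0}\frac{\zeta_i^m}{\xi_i^{m+1}}\,\frac{\zeta_j^m}{\xi_j^{m+1}}$$

is therefore positive semidefinite. So is $(b/a)Z-JZJ$, because $(b/a)Z\ge b\ge JZJ$. Their entrywise product is the matrix in (4), which is positive semidefinite by Schur's product theorem.

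For a general weight, add a small multiple of Lebesgue measure on $I_{a,b}$ and let the multiple tend to zero. The $N$ ordered biases converge, and those with limits in $(-1,1)$ have consecutive indices. The limit of the corresponding principal submatrix gives (4).

### 3.2. From an interpolating function to an ensemble

Assume (4), and let $C=[1/(\sigma_i+\sigma_j)]$, which is positive definite. Cauchy's formula for its inverse is

$$C^{-1}=\Gamma JCJ\Gamma,\qquad \Gamma=\operatorname{diag}\Big(2\sigma_j\prod_{i\ne j}\frac{\sigma_j+\sigma_i}{|\sigma_j-\sigma_i|}\Big).$$

Consequently $X=\Gamma^{1/2}C\Gamma^{1/2}$ satisfies $X^{-1}=JXJ$. Condition (4) says that $JCJ\le(b/a)C$, that is, $X^{-1}\le(b/a)X$. All eigenvalues of $X$ are thus at least $\sqrt{a/b}$. Since $X$ is similar to its inverse, they are also at most $\sqrt{b/a}$.

The matrix $Y=\sqrt{ab}\,X$ has eigenvalues $y_1,\dots,y_n\in[a,b]$, and $Y\Sigma+\Sigma Y$ is positive semidefinite of rank one. In an orthonormal eigenbasis of $Y$, the matrix $\Sigma$ therefore becomes

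$$T_{ij}=\frac{u_iu_j}{y_i+y_j}.\tag{6}$$

As $T$ is invertible, the $y_i$ are distinct and the $u_i$ are nonzero. We make the $u_i$ positive by changing signs in the basis. With $Q(\lambda)=\prod_j(\lambda+y_j)$, set

$$\mu=\sum_{i=1}^n\frac{u_i^2}{Q(y_i)^2}\,\delta_{y_i}+\sum_{j=1}^n\frac{1}{u_j^2\,Q'(-y_j)^2}\,\delta_{-y_j}.\tag{7}$$

For $N=n$, the matrix obtained from (5) is (6), up to the signs of its columns. Its singular values are the $\sigma_j$, which proves Theorem 1. ∎

## 4. Coulomb fluid approach to the biases

Let $V(L)$ be the supremum of $\operatorname{Var}\mathcal N_0$ over all sizes $N$ and all weights supported in $I_{a,b}$.

**Theorem 2.** *For every $L>0$, with $\kappa$ as in (2),*

$$\Big|V(L)-\frac{\kappa}{2\pi^2}L\Big|\le\frac12 .$$

The ratio in (2) tends to the Gaussian value $1$ as $k\to1$. At $k^2=1/2$, Legendre's relation gives $\pi/4+\pi^2/(8K^2)$ with $K=1.854\ldots$, so $\kappa>1.14$. Also $\kappa\le\pi/2$, since $E\le\pi/2\le K'$. Numerically the maximum is near $k=0.758$; no proof below uses this value.

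### 4.1. Rewriting the constraint as a bound on a potential

For $s,t\in(-1,1)$, the Green function of $\Omega$ and its derivative are

$$G(t,s)=\log\left|\frac{\sigma(t)+\sigma(s)}{\sigma(t)-\sigma(s)}\right|,\qquad \partial_tG(t,s)=\sqrt{\frac{1-s^2}{1-t^2}}\;\frac1{s-t}.\tag{8}$$

It is symmetric, nonnegative, and tends to zero as $t\to\pm1$. We write $G\nu(t)=\int G(t,s)\,\nu(ds)$.

Take any ensemble on $I_{a,b}$ with $n\ge1$, and let $F$ be given by Theorem 1. Averaging $F(z)$ with $\overline{F(\bar z)}$, we may assume that $F$ is real on $(-1,1)$. Put $\Lambda=\sqrt{b/a}$. For $c\in(-1,1)$ and $j<n$, let $s_j(c)$ be the first point of $(t_j,t_{j+1})$ at which $F=c$. The function $\Lambda(F-c)/(\Lambda^2-cF)$ is bounded by one and vanishes at these points. Dividing it by the corresponding Blaschke factors gives

$$\sum_{j=1}^{n-1}G(t,s_j(c))\le\log\frac{\Lambda^2-cF(t)}{\Lambda\,|F(t)-c|}.$$

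Average over $c=\cos\varphi$, with $\varphi$ uniform on $(0,\pi)$. The average of $\log|F(t)-c|$ is at least $-\log2$. The average of $\log(\Lambda^2-cF(t))$ is at most $2\log\Lambda$, by concavity. We obtain a positive measure $\nu$, of mass one on each $(t_j,t_{j+1})$, such that

$$G\nu\le\log(2\Lambda)=\tfrac12(L+\log4)\quad\text{on }(-1,1).\tag{9}$$

On $(t_j,t_{j+1})$ the unimodal function $f$ is at least the smaller of its two endpoint values. These smaller values account for every term of (3) except the largest. Hence

$$\operatorname{Var}\mathcal N_0\le\frac14+\int f\,d\nu.\tag{10}$$

### 4.2. Solving the fluid problem

We now show that

$$\max\Big\{\int f\,d\nu:\ \nu\ge0,\ G\nu\le1\text{ on }(-1,1)\Big\}=\frac{\kappa}{\pi^2}.\tag{11}$$

The candidates are the measures

$$\nu_k(dt)=\frac{dt}{\pi K'\sqrt{(k^2-t^2)(1-t^2)}},\qquad |t|<k.$$

By (8), the even function $G\nu_k$ is constant on $[-k,k]$ and has derivative $-1/\big(K'\sqrt{(t^2-k^2)(1-t^2)}\big)$ on $(k,1)$. Integrating from $t=1$ shows that $G\nu_k=1$ on $[-k,k]$ and $G\nu_k\le1$ elsewhere. Moreover,

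$$\int f\,d\nu_k=\frac1{4\pi K'}\int_{-k}^k\sqrt{\frac{1-t^2}{k^2-t^2}}\,dt=\frac{E}{2\pi K'}.\tag{12}$$

To prove that one of these measures is optimal, we construct a positive charge whose potential lies above $f$ and touches it on $[-k,k]$. Let

$$h(t)=-2f'(t)\sqrt{1-t^2}=t\sqrt{1-t^2},$$

and define $g$ by $g(t^2)=th(t)$. Then $g(y)=y\sqrt{1-y}$ is strictly concave on $[0,1]$ and vanishes at both ends. Set

$$P_k(t)=\int_{-k}^k\frac{h(t)-h(s)}{t-s}\frac{ds}{\sqrt{k^2-s^2}}=\int_{-\pi/2}^{\pi/2}\frac{g(t^2)-g(k^2\sin^2\varphi)}{t^2-k^2\sin^2\varphi}\,d\varphi .$$

The second form follows by symmetrising in $s$. By concavity, $P_k$ is a strictly decreasing function of $|t|$.

Consider the resolvent

$$S(z)=\frac{\sqrt{z^2-k^2}}{2\pi}\int_{-k}^k\frac{h(s)}{z-s}\frac{ds}{\sqrt{k^2-s^2}},$$

where $\sqrt{z^2-k^2}\sim z$ at infinity. It is analytic off $[-k,k]$, and it vanishes at infinity because $h$ is odd. In $\Omega\setminus[-k,k]$ it equals

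$$\frac{h(z)}2-\frac{\sqrt{z^2-k^2}}{2\pi}P_k(z).$$

Thus $S$ is bounded, and it is the Stieltjes transform of the density $\sqrt{k^2-t^2}\,P_k(t)/(2\pi^2)$. Define the measure, signed for the moment,

$$m(dt)=\frac1{2\pi^2}\sqrt{\frac{k^2-t^2}{1-t^2}}\,P_k(t)\,dt,\qquad|t|<k.$$

Equation (8) gives $\sqrt{1-t^2}\,(Gm)'(t)=-\operatorname{Re}S(t+i0)$. The even function $Gm-f$ vanishes at $t=1$, and we have found that

$$(Gm-f)'(t)=\begin{cases}0,&|t|<k,\\[2pt] \dfrac1{2\pi}\sqrt{\dfrac{t^2-k^2}{1-t^2}}\,P_k(t),&k<t<1.\end{cases}\tag{13}$$

We choose $k\in(0,1)$ so that

$$\int_k^1\sqrt{\frac{t^2-k^2}{1-t^2}}\,P_k(t)\,dt=0.\tag{14}$$

Such a $k$ exists. The integral is continuous on $[0,1)$, and it is positive at $k=0$, where $P_0(t)=\pi g(t^2)/t^2$. The divided differences of $g$ are at most $g'(0)$, so Fatou's lemma gives

$$\limsup_{k\to1}P_k(k)\le-\int_{-\pi/2}^{\pi/2}\frac{g(\sin^2\varphi)}{\cos^2\varphi}\,d\varphi<0.$$

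For $k$ near $1$ we thus have $P_k<0$ on $[k,1]$, and the integral in (14) is negative.

For the chosen $k$, the decreasing function $P_k$ must change sign exactly once in $(k,1)$. It follows that $P_k>0$ on $[-k,k]$, so $m\ge0$. By (13) and (14), $Gm-f$ vanishes on $[-k,k]$, and on $[k,1]$ it first increases and then decreases to zero. Hence $Gm\ge f$ everywhere. For every $\nu$ admissible in (11),

$$\int f\,d\nu\le\int Gm\,d\nu=\int G\nu\,dm\le\int G\nu_k\,dm=\int Gm\,d\nu_k=\int f\,d\nu_k .$$

In particular this $k$ maximises (12), and (11) follows. Combining (9), (10) and (11),

$$V(L)\le\frac{\kappa}{2\pi^2}(L+\log4)+\frac14\le\frac{\kappa}{2\pi^2}L+\frac12 .$$

### 4.3. An ensemble that reaches the bound

Keep the optimal $k$, and let $r=\lfloor KL/(\pi K')\rfloor$. If $r=0$, then $\kappa L/(2\pi^2)<E/(4K)\le1/4$ and the lower bound is trivial. Assume $r\ge1$.

The map $t=k\operatorname{sn}(\Theta,k)$ takes the rectangle $|\operatorname{Re}\Theta|<K$, $0<\operatorname{Im}\Theta<K'$ conformally onto the upper half-plane. Its bottom and vertical sides go to $[-1,1]$. The function

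$$F(t)=\cos\frac{\pi r(\Theta+K)}{2K}$$

is real on those three sides, so it extends to $\Omega$ by reflection. It satisfies $|F|\le\cosh\big(\pi rK'/(2K)\big)\le e^{L/2}$, and it alternates between $1$ and $-1$ at the points

$$t_j=k\operatorname{sn}(\Theta_j,k),\qquad\Theta_j=-K+\frac{2Kj}{r},\qquad j=0,\dots,r.\tag{15}$$

By Theorem 1, these are the biases of an ensemble of size $r+1$ on $I_{a,b}$.

Now $4f(t)=\operatorname{dn}^2\Theta$. This function is unimodal on $[-K,K]$, is at most one, and has mean $E/K$ there. Comparing the sum with the integral,

$$\operatorname{Var}\mathcal N_0=\frac14\sum_{j=0}^r\operatorname{dn}^2\Theta_j\ge\frac{rE}{4K}-\frac14\ge\frac{EL}{4\pi K'}-\frac12=\frac{\kappa}{2\pi^2}L-\frac12.\tag{16}$$

This proves Theorem 2. ∎

### 4.4. Tails and entanglement entropy

Tilting an ensemble by $e^{\theta\mathcal N_0}$ only changes its weight. The second derivative of $\log\mathbb Ee^{\theta\mathcal N_0}$ is therefore at most $V(L)$ for every real $\theta$. By Chernoff's bound, every ensemble on $I_{a,b}$ satisfies

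$${\rm Prob}\big[|\mathcal N_0-\mathbb E\mathcal N_0|\ge y\big]\le2\exp\Big(-\frac{\pi^2y^2}{\kappa L+\pi^2}\Big),\qquad y\ge0.$$

If the eigenvalues are viewed as free fermions, the entanglement entropy of the left interval is the sum (3) with $f(t)$ replaced by the binary entropy of $(1-t)/2$. In that case $h(t)=2\sqrt{1-t^2}\operatorname{artanh}t$. The equation $(1-t^2)h'+th=2\sqrt{1-t^2}$ shows by induction that the coefficients of $t^3,t^5,\dots$ in $h$ are negative. Hence $g$ is again strictly concave and vanishes at both ends.

Sects. 4.1–4.3 then apply, with $\log2$ in place of $\max f=1/4$. The largest entropy is $\frac L2\max_k\int f\,d\nu_k+O(1)$. Numerically the coefficient of $L$ is about $0.180$, whereas the limit $k\to1$ gives the familiar $1/6$.

## 5. Typical fluctuations for a general potential

The gap in the support can be replaced by a bound on the mean number of eigenvalues in it.

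**Proposition 3.** *For every unitary ensemble, every $x$ and all $0<a<b$,*

$$\operatorname{Var}\mathcal N_x\le\frac{\kappa}{2\pi^2}\log\frac ba+\frac12+2\,\mathbb E\,\#\{i:|\lambda_i-x|\notin[a,b]\}.$$

*Proof.* By approximation we may assume that $x+I_{a,b}$ contains at least $N$ points of the support. Let $A_-$ and $A_+$ be the operators $A_D$ of its left and right intervals. Let $R_-$ and $R_+$ be those of the remaining parts of $(-\infty,x)$ and $[x,\infty)$, and put $R=R_-+R_+$. Since the four operators are positive and sum to the identity,

$$\operatorname{Var}\mathcal N_x=\operatorname{tr}\big[(A_-+R_-)(A_++R_+)\big]\le\operatorname{tr}(A_-A_+)+\operatorname{tr}R .$$

The eigenvalues of $A=(1-R)^{-1/2}A_-(1-R)^{-1/2}$ are the Bernoulli parameters for the weight restricted to $x+I_{a,b}$. Therefore

$$\begin{aligned}\operatorname{tr}(A_-A_+)&=\operatorname{tr}\big[A(1-R)(1-A)(1-R)\big]\\&=\operatorname{tr}[A(1-A)]-2\operatorname{tr}[A(1-A)R]+\operatorname{tr}[AR(1-A)R]\\&\le V(L)+\operatorname{tr}R .\end{aligned}$$

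Theorem 2 completes the proof. ∎

We apply this to perturbations of the Gaussian weight,

$$\mu(d\lambda)=e^{-N(\lambda^2+U(\lambda))}d\lambda,\qquad\|U\|_\alpha=\sup|U|+\sup_{s\ne t}\frac{|U(s)-U(t)|}{|s-t|^\alpha}.\tag{17}$$

**Theorem 4.** *Fix $|x|<\sqrt2$.*

*(i) Suppose that, in a sequence of unitary ensembles of size $N$, the mean number of eigenvalues within $1/N$ of $x$ or outside a fixed bounded interval stays bounded. Then*

$$\operatorname{Var}\mathcal N_x\le\frac{\kappa}{2\pi^2}\log N+O(1).$$

*There are continuous $U_N\to0$, uniformly, for which (17) satisfies the hypothesis and reaches the bound up to $O(\log\log N)$.*

*(ii) For fixed $0<\alpha<1$ and $B>0$,*

$$\sup_{\|U\|_\alpha\le B}\operatorname{Var}\mathcal N_x=\frac{\kappa}{2\pi^2\alpha}\log N+O(\log\log N).$$

*The supremum is reached, to this accuracy, by functions $U_N$ with $\|U_N\|_\alpha\to0$.*

*Proof.* The upper bound in (i) is Proposition 3 with $a=1/N$. The upper bound in (ii) is Proposition 3 with $a=N^{-1/\alpha}$, together with Lemma A. The lower bounds follow from Lemma B: for (i) take $\alpha=1/2$ and $a=2/N$, and for (ii) take the smallest value of $a$ allowed there. ∎

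When $U_N\to0$ uniformly, the joint density differs from the Gaussian one by a factor $e^{o(N^2)}$. These examples therefore have exactly the rate function $\Psi(c,x)$ of [1]. Under the hypothesis of (i), the variance read off from the expansion of $\Psi$ can be too small by the factor $\kappa$, and asymptotically by no larger factor.

## 6. Summary and future work

For $\beta=2$ we have described every law that the SIN can have on two intervals, up to an additive constant. The description turns the search for the largest variance into a solvable Coulomb fluid problem. Its solution gives the optimal constant both on two intervals and in Hölder classes of potentials.

Our extremal potentials depend on $N$. We do not know whether a single potential reaches the bound of Theorem 4(ii) for all large $N$. For bounded perturbations with bounded Lipschitz constant, letting $\alpha\to1$ gives $\limsup\operatorname{Var}\mathcal N_x/\log N\le\kappa/(2\pi^2)$, but we have not shown that this is sharp. Finally, by [9] the question answered in Theorem 1 makes sense for every $\beta>0$, while our proof is specific to $\beta=2$.

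## Appendix A. The mean density for a Hölder potential

**Lemma A.** *Let $0<\alpha<1$ and $\|U\|_\alpha\le B$ in (17). There are constants $C$ and $R$, depending only on $\alpha$ and $B$, such that the mean density of eigenvalues is at most $CN^{1/\alpha}$ on $[-2,2]$, and the mean number of eigenvalues outside $[-R,R]$ is at most one.*

*Proof.* Let $w$ be the density of $\mu$. Write $\|\cdot\|_w$ for its norm and $\|\cdot\|_0$ for the Gaussian norm; they differ by a factor of at most $e^{BN/2}$. The recurrences for Hermite polynomials give

$$\|q'\|_0\le\sqrt2N\|q\|_0\quad(\deg q<N),\qquad\|\lambda q\|_0\le2\|q\|_0\quad(\deg q<2N).$$

Fix a real $q$ of degree less than $N$. Iterating the second inequality $N$ times gives

$$\int_{|\lambda|>R}q^2w\le e^{2BN}(2/R)^{2N}\|q\|_w^2 .$$

Summing over an orthonormal basis proves the second claim for large $R$.

Let $\mathcal U$ be analytic in the upper half-plane, with real part the Poisson extension of $U$. Set

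$$M(s)=\int\big|q(z)^2e^{-N(z^2+\mathcal U(z))}\big|\,d\lambda,\qquad z=\lambda+is.$$

The first inequality and Taylor's formula give $\|q(\cdot+i)\|_0\le e^{\sqrt2N}\|q\|_0$, so $M(1)\le e^{CN}M(0)$. By the three lines theorem, $M(s)\le e^{CNs}\|q\|_w^2$ for $0\le s\le1$.

We also have $|\operatorname{Re}\mathcal U(\lambda+is)-U(\lambda)|\le Cs^\alpha$. With $a=N^{-1/\alpha}$, and using that $q$ is real, we get

$$\int|q(\lambda+is)|^2w(\lambda)\,d\lambda\le C\|q\|_w^2,\qquad|s|\le a.$$

For $|\lambda|\le2$, the weight varies by a bounded factor on $[\lambda-a,\lambda+a]$. The sub-mean value inequality on the disc of radius $a$ now gives $q(\lambda)^2w(\lambda)\le Ca^{-1}\|q\|_w^2$. The mean density is the supremum of $q(\lambda)^2w(\lambda)/\|q\|_w^2$ over $q$, so the first claim follows. ∎

## Appendix B. Realising the extremal ensemble with a potential

Fix $0<\alpha<1$ and $|x|<\sqrt2$. Constants in this appendix depend only on $\alpha$ and $x$. Put

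$$\ell=\log N,\qquad\varepsilon=(\ell^4/N)^{1/\alpha}.$$

Since $\alpha<1$, the product $N\varepsilon$ is at most a negative power of $N$ for large $N$.

**Lemma B.** *For large $N$ and $\varepsilon\ell^3\le a\le2/N$, there is a function $U_N$ with $\|U_N\|_\alpha=o(1)$ for which the ensemble (17) has*

$$\operatorname{Var}\mathcal N_x\ge\frac\kappa{2\pi^2}\log\frac1a-O(\log\log N).$$

*Its mean number of eigenvalues with $|\lambda-x|\le a/2$ or $|\lambda|>2$ is $o(1)$.*

We place the ensemble of Sect. 4.3 around $x$, and hold the other eigenvalues in narrow wells away from $x$.

### B.1. Choice of the wells

Let $b=1/\ell$. Take the $n=O(\ell)$ biases (15) for $I_{a,b}$, and the corresponding matrix $T$ of (6). Since $|t_j|\le k$, the eigenvalues of $T$ lie in a fixed compact subset of $(0,\infty)$. Its diagonal entries are $u_i^2/(2y_i)$, and its $2\times2$ principal minors are $T_{ii}T_{jj}(y_i-y_j)^2/(y_i+y_j)^2$. Hence

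$$u_i^2\asymp y_i,\qquad|y_i-y_j|\ge C^{-1}(y_i+y_j)\quad(i\ne j).\tag{B.1}$$

We call the $2n$ points $x\pm y_i$ *active sites*, and set $u_{x\pm y_i}=u_i$.

Let $\rho$ be the semicircle density conditioned on $|\lambda-x|\ge2b$; for large $N$ it is at most one. Choose points $\gamma_j$ in its support with

$$\int_{-\infty}^{\gamma_j}\rho=\frac{j}{N-n},\qquad 1\le j\le N-n.$$

These *passive sites* are at least $1/N$ apart, and at distance at least $b$ from the active ones. Set $u_{\gamma_j}=\sqrt\varepsilon$.

Let $\mathcal Z$ consist of the $N$ points $\gamma_j$ and $x-y_i$, and put $Q(\lambda)=\prod_{z\in\mathcal Z}(\lambda-z)$. As in (7), assign to each site the mass

$$\omega_s=\frac1{u_s^2Q'(s)^2}\quad(s\in\mathcal Z),\qquad\omega_s=\frac{u_s^2}{Q(s)^2}\quad(s=x+y_i).$$

The *wells* $[s-\varepsilon,s+\varepsilon]$ are disjoint for large $N$.

### B.2. Choice of the potential

Define

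$$\Phi(\lambda)=\int\log|\lambda-s|\,\rho(s)\,ds,\qquad U_0(\lambda)=2\int\log|\lambda-s|\,(\rho-\rho_{\rm sc})(s)\,ds.$$

The function $\rho-\rho_{\rm sc}$ has zero integral, bounded support, and norm $O(b^{1-\alpha})$ in $L^{1/(1-\alpha)}$. The function $s\mapsto\log|(\lambda-s)/(\lambda'-s)|$ has norm $C|\lambda-\lambda'|^\alpha$ in $L^{1/\alpha}$. Hölder's inequality gives $\|U_0\|_\alpha=O(b^{1-\alpha})$.

By the equilibrium condition for the semicircle law,

$$\lambda^2+U_0=\text{const}+2\Phi+\psi,$$

where $\psi\ge0$ is independent of $N$, vanishes on $[-\sqrt2,\sqrt2]$ and grows quadratically. Put $w_0=e^{-N(2\Phi+\psi)}$.

The counting function of $\mathcal Z$ differs from the distribution function of $N\rho$ by $O(\ell)$. The function $s\mapsto\log\max(|\lambda-s|,\varepsilon)$ has variation $O(\ell)$ on $[-2,2]$. Integrating by parts and using $N\varepsilon\le1$, we find, uniformly in $\lambda\in\mathbb R$,

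$$\sum_{z\in\mathcal Z}\log\max(|\lambda-z|,\varepsilon)=N\Phi(\lambda)+O(\ell^2).$$

Since $\log u_s=O(\ell)$, it follows that for every site $s$ and every $z\in\mathcal Z$,

$$\omega_s=w_0(s)\,e^{O(\ell^2)},\qquad\int\frac{Q(\lambda)^2}{(\lambda-z)^2}\,w_0(\lambda)\,d\lambda\le e^{O(\ell^2)}.\tag{B.2}$$

Our weight is

$$w=w_0\,e^{-\ell^3+H},\qquad H(\lambda)=\sum_sH_s\Big(1-\frac{|\lambda-s|}\varepsilon\Big)_+,$$

where $H_s$ is chosen so that $w$ has mass exactly $\omega_s$ on the well of $s$. On a well, $\log w_0$ varies by $O(N\varepsilon\ell)=o(1)$. Thus (B.2) gives $H_s=\ell^3+O(\ell^2)$. Up to a constant factor, $w$ has the form (17) with $U_N=U_0-H/N$, and

$$\|U_N\|_\alpha\le Cb^{1-\alpha}+\frac{C\ell^3}{N\varepsilon^\alpha}=o(1).$$

### B.3. Evaluation of the variance

Every polynomial of degree less than $N$ is uniquely of the form

$$q(\lambda)=Q(\lambda)\sum_{z\in\mathcal Z}\frac{u_zc_z}{\lambda-z}.$$

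Write $c'$ and $c''$ for the active and passive parts of the vector $c$, and $|c|$ for its Euclidean norm. By (B.2), the integral of $q^2w$ outside the wells is at most

$$e^{-\ell^3+O(\ell^2)}|c|^2.\tag{B.3}$$

The separation of the sites gives

$$\eta:=\varepsilon\max_s\sum_{z\ne s}\frac1{|s-z|}\le C\varepsilon\Big(N\ell+\frac na\Big)=O(\ell^{-2}),$$

where $s$ and $z$ run over all sites. For $\lambda$ in the well of $s$, any product of distinct factors $(\lambda-z)/(s-z)$ with $z\ne s$ is therefore $1+O(\eta)$.

Let $W_{sz}=u_su_z/|s-z|$ for $s\ne z$, and $W_{ss}=0$. For $\lambda$ in the well of $s\in\mathcal Z$ we obtain, with a sign depending only on $s$,

$$\pm\sqrt{\omega_s}\,q(\lambda)=c_s+O\Big(\eta|c_s|+\frac{\varepsilon}{u_s^2}\sum_{z\in\mathcal Z}W_{sz}|c_z|\Big).$$

For $\lambda$ in the well of $s=x+y_i$ we obtain

$$\pm\sqrt{\omega_s}\,q(\lambda)=(Tc')_i+O\Big(\eta\sum_{z\in\mathcal Z}W_{sz}|c_z|+\sum_{z\text{ passive}}W_{sz}|c''_z|\Big).$$

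The blocks of $W$ are bounded as follows.

- The passive block has norm at most $\eta$, by its row sums.
- The mixed blocks have at most $2nN$ entries, each $O(\sqrt\varepsilon/b)$. Their norm is $O\big((N\varepsilon\ell^3)^{1/2}\big)=O(1/\ell)$.
- The active block has bounded entries by (B.1), so its norm is $O(\ell)$.

Finally, $\varepsilon/u_s^2$ equals one at passive sites and is $O(\ell^{-3})$ at active sites. The error bounds, viewed as a vector indexed by the sites, thus have Euclidean norm $O(|c|/\ell)$. Integrating over the wells and adding (B.3),

$$\int q^2w=|c|^2+|Tc'|^2+O(|c|^2/\ell),\qquad\int_{-\infty}^xq^2w=\sum_{z\in\mathcal Z,\,z<x}c_z^2+O(|c|^2/\ell).$$

Without the error terms, the eigenvalues of the second form relative to the first are zeros, ones, and the $n$ numbers $1/(1+\sigma_j^2)$. By the min–max principle, the errors move each eigenvalue by $O(1/\ell)$. Keeping only the $n$ corresponding terms of (3) and using (16),

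$$\operatorname{Var}\mathcal N_x\ge\frac\kappa{2\pi^2}\log\frac ba-\frac12-O(n/\ell).$$

This is the stated lower bound. By (B.3), the mean number of eigenvalues outside the wells is $o(1)$. No well meets $\{|\lambda-x|\le a/2\}$ or $\{|\lambda|>2\}$, which proves the last assertion. ∎
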